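# Checking Every Update: The Complexity of Descent with an Angle Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make an optimizer reliable is to check each update twice. The update must form a bounded angle with the gradient, and it must achieve a fixed fraction of its predicted loss decrease. On a strongly convex loss with condition number $\kappa$, the standard analysis of such rules needs $O(\kappa)$ updates to halve the excess loss, whereas unrestricted methods need $O(\sqrt\kappa)$. We show that the optimal number under the two tests is

$$\kappa^{2/3+o(1)}.$$

The lower bound holds for every deterministic choice of directions and step sizes, even when line searches are free. The upper bound is attained by a momentum method that falls back to the gradient when its proposal is misaligned. Either test alone costs at most a logarithmic factor.

## 1 Introduction

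Momentum, Adam and quasi-Newton methods can propose updates that increase the loss. A safeguard tests each proposal and replaces it when the test fails. This gives a convergence guarantee that does not depend on the optimizer.

Rana et al. (2026, Theorem 5) analyze a rule of this kind. It keeps a proposal whose cosine with the gradient exceeds a fixed threshold, and otherwise uses the gradient. Under the Polyak–Łojasiewicz (PL) condition, it reduces the excess loss from $E_0$ to $\varepsilon$ in $O(\kappa\log(E_0/\varepsilon))$ updates.

On the whole PL class, no first-order method has a better rate (Yue et al., 2023). On strongly convex losses, however, the optimizer being checked may itself need only about $\sqrt\kappa$ updates. The step size of Rana et al. is too short to retain this advantage, but it can be replaced by a line search. We ask how far the guarantee can then be improved, using the best possible proposals and step sizes.

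We obtain three results.

1. Every deterministic method that passes an angle test and a sufficient-decrease test needs $\kappa^{2/3-o(1)}$ updates to halve the excess loss (Theorem 1). On the same hard loss, plain gradient descent with long steps needs only $\kappa^{o(1)}$ updates.

2. A momentum method passes both tests and needs $O(\kappa^{2/3}\log(\kappa E_0/\varepsilon))$ updates (Theorem 2). The test constants may be any fixed numbers below one.

3. If only one test is imposed, $O(\sqrt\kappa\log\kappa)$ updates halve the excess loss (Proposition 3).

For methods subject to both tests, we know of no earlier lower bound above $\sqrt\kappa$ and no earlier upper bound below $\kappa$.

### 1.1 Related Work

#### 1.1.1 Safeguarded Line Searches

Angle conditions and the Armijo condition underlie the classical theory of line-search methods (Nocedal and Wright, 2006, Chapter 3). Absil et al. (2005) combine them into the single inequality used here. De Klerk et al. (2017) find the exact rate of exact line search when the direction is chosen adversarially within a cone. We instead let the method choose it. Asl and Overton (2020) show that the gradient method with an Armijo–Wolfe search can stall at a kink of a convex function.

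#### 1.1.2 Acceleration

The unrestricted complexity is of order $\sqrt\kappa$ (Nemirovski and Yudin, 1983; Nesterov, 1983). Nesterov et al. (2021) attain it with line searches and no angle constraint. Altschuler and Parrilo (2025) obtain about $\kappa^{0.786}$ with gradient steps that may increase the loss. Our upper bound uses the primal–dual view of momentum of Lan and Zhou (2018). Proposition 3 uses the linear coupling of Allen-Zhu and Orecchia (2017).

#### 1.1.3 Oracle Lower Bounds

Ou and Wang (2026) extend the PL lower bound to heavy-tailed noise. Our construction borrows staggered hidden constraints from Nemirovski (1994), local smoothing from Guzmán and Nemirovski (2015), and the resisting rotation from Nemirovski and Yudin (1983). Staggered constraints also produce an exponent $2/3$ for ball optimization oracles (Carmon et al., 2020). These lower bounds allow arbitrary queries, so they cannot exceed $\sqrt\kappa$ on our class. The new ingredient is a recursion that charges a method for each long step.

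## 2 Setup and Notation

Let $F:\mathbb R^p\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with minimizer $\theta_*$. Write $\kappa=L/\mu$ and

$$g_t=\nabla F(\theta_t),\qquad d_t=\theta_t-\theta_{t+1},\qquad E_t=F(\theta_t)-F(\theta_*).$$

All norms are Euclidean. For constants $c_1,c_2\in(0,1)$, the *angle test* and the *Armijo test* are

$$g_t^\top d_t\ge c_1\|g_t\|\|d_t\|,\qquad F(\theta_t)-F(\theta_{t+1})\ge c_2\,g_t^\top d_t.$$

Together they give, with $\gamma=c_1c_2$,

$$F(\theta_t)-F(\theta_{t+1})\ge\gamma\|g_t\|\|d_t\|.\tag{1}$$

Conversely, convexity and (1) imply both tests with constant $\gamma$.

A *method* is deterministic, knows $\mu$ and $L$, and starts at $\theta_0=0$. It receives the exact loss and gradient at each iterate. Before each update it may make up to $M$ *line queries*, each returning the restriction of $F$ to any line it chooses. Its updates need not lie in the span of the gradients. The method is *$\gamma$-safeguarded* if (1) holds at every update for every such $F$.

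Without gradient noise, the rule of Rana et al. with threshold $c_1$ is $(c_1/2)$-safeguarded for any deterministic proposals. Its steps also satisfy $\|d_t\|\le\|g_t\|/L$. On $F(\theta)=\frac\mu2\|\theta-\theta_*\|^2$ this gives $E_{t+1}\ge(1-1/\kappa)^2E_t$, so any improvement requires longer steps.

## 3 A Lower Bound for Safeguarded Updates

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\zeta>0$. There is $c=c(\gamma,\zeta)>0$ such that the following holds for all sufficiently large $\kappa$, all $M$, and $p\ge(2M+4)\kappa$. For every $\gamma$-safeguarded method, some $L$-smooth, $\mu$-strongly convex loss has*

$$E_t\ge\tfrac45E_0\qquad\text{for all }t<c\,\kappa^{2/3-\zeta}.$$

*On this loss, gradient descent with step sizes $2/(\mu(t+2))$ reaches excess loss $E_0/2$ within $\kappa^\zeta/c$ updates.*

The loss has a gentle slope along a known direction and $n$ hidden constraints that become active one after another. Following the slope past all of them takes distance of order $n^{3/2}$. By (1), most of this distance must be covered from points where the gradient is small.

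Suppose one step crosses $\lambda$ new constraints. We then place a steeper copy of the whole problem, with about $\lambda$ constraints, where the step lands. The gradient stays large while the method works on this copy, which by induction takes about $\lambda$ updates. Long steps therefore save little, and the total is about $n\approx\kappa^{2/3}$.

The copy is built from coordinates whose own constraints become active slightly later. Those constraints then dominate it, so an old copy cannot help the method to solve a new one. Appendices A and B give the proof.

## 4 Matching Training Guarantees

Fix $\gamma\in(0,1)$ and set

$$\delta=\frac{1-\gamma}{7},\qquad b=\frac\delta L,\qquad V=\kappa^{1/3}.$$

The method stores an average $w_t$ of past gradients, starting from $w_0=g_0$. It stops if $g_t=0$. For $v\in[1,V]$, define

$$\theta(v)=\theta_t-bg_t-b(v-1)w_t,\qquad \varphi(v)=\frac{F(\theta_t)-F(\theta(v))}{bv\|w_t\|^2}.$$

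Call $t$ *misaligned* if $\|g_t-w_t\|>\delta\|w_t\|$. Choose $v_t$ by the first case that applies.

1. If $t$ is misaligned, take $v_t=1$, which is a gradient step.
2. If $\varphi(V)\ge1-4\delta$, take $v_t=V$.
3. Otherwise, take any $v_t$ with $1-4\delta\le\varphi(v_t)\le1-3\delta$.

Then update

$$\theta_{t+1}=\theta(v_t),\qquad w_{t+1}=w_t+\frac{v_t}{8V^2}(g_{t+1}-w_t).$$

**Theorem 2.** *This method is well defined and $\gamma$-safeguarded, with $M=1$. For every $T$,*

$$E_T\le8\kappa E_0\exp\!\left(-\frac{(1-\gamma)^2\,T}{5000\,\kappa^{2/3}}\right).$$

Up to logarithms, the proof allows $\kappa/V$ full momentum steps and $V^2$ misaligned steps. The choice $V=\kappa^{1/3}$ balances the two counts.

The exponent $2/3$ arises only when the tests are combined.

**Proposition 3.** *Suppose that only the angle test, or only the Armijo test, is imposed, with a fixed constant in $(0,1)$. For $\kappa\ge2$, some method reaches excess loss $E_0/2$ within $O(\sqrt\kappa\log\kappa)$ updates.*

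Both results are proved in Appendix C.

**Scope.** We count updates with exact gradients and make no claim about the number of sampled examples. The lower bound concerns deterministic methods in high dimension. It does not cover an exact line search that is allowed to violate the Armijo test. The $\kappa^{o(1)}$ factor between Theorems 1 and 2 remains open.

## Appendix A: A recursive game

We first prove a lower bound for a game on nonsmooth functions. Its rules are chosen so that a play on a large instance induces a play on each smaller copy.

### A.1 Rules

Fix $\gamma\in(0,1]$, $C\ge4$, and integers $m\ge2$, $q\ge1$. Put

$$n=mq,\qquad H=n^{3/2},\qquad \rho=\frac1{C^2\sqrt m}.$$

Call $G:\mathbb R^{3n}\to\mathbb R$ *admissible* if it is convex, $C\sqrt m$-Lipschitz and nonincreasing in each coordinate, with $G(0)=0$ and

$$G(y+s\mathbf 1)\le G(y)-s\sqrt n\qquad(s\ge0).\tag{2}$$

Such a function changes by at most $1/C$ over distance $\rho$. Write $\mathbb R^K$ for the vectors supported on $K$. Inequalities between vectors are coordinatewise.

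The adversary starts with an admissible $G_0$ and the set of revealed coordinates $K_0=\varnothing$. In round $t=0,1,\dots$, the player announces a point $y_t\in\mathbb R^{K_t}$, a level $e_t$ and a slope $k_t\ge0$. They must satisfy:

- **(P1)** $e_t\ge G_t(y_t)$.
- **(P2)** If $k_t\le C$, then $\max\{G_t(z),-H\}\ge e_t-1/C-k_t\|z-y_t\|$ for all $z\ge y_t$.
- **(P3)** If $t\ge1$, then $e_{t-1}-e_t\ge\gamma k_{t-1}\|y_t-y_{t-1}\|$.

The adversary replies with an admissible $G_{t+1}\ge G_t$ and a set $K_{t+1}\supseteq K_t$. They must satisfy:

- **(A1)** $G_{t+1}=G_t$ at all points within distance $\rho$ of $\mathbb R^{K_t}$.
- **(A2)** On the closed ball of radius $\rho$ about $y_t$, the function $\max\{G_{t+1},e_t-2/C\}$ depends only on the coordinates in $K_{t+1}$.

Every legal move obeys

$$e_t\ge-H/2\quad\Longrightarrow\quad k_t\ge1/4.\tag{3}$$

To see this, assume $k_t\le C$ and take $z=y_t+(e_t+H)\mathbf 1/\sqrt n$. By (P1) and (2), $G_t(z)\le-H$. Then (P2) gives $\sqrt3\,k_t\ge1-\frac{1}{C(e_t+H)}\ge\frac12$.

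**Proposition 4.** *For every integer $d\ge0$ and every $\gamma\in(0,1]$, there is $C=C(d,\gamma)$ with the following property. Whenever $q\le m^d$, the adversary can play all rounds $t<q/C$ so that $e_t\ge-H/2$ in each of them.*

The rest of this appendix proves the proposition by induction on $d$.

Let $h(y)$ be the average of the first $n$ coordinates, and put $B(y)=-\sqrt n\,h(y)$. This function is $1$-Lipschitz. If $q\le C$, only round $0$ is played. The adversary can then use $G_0=B$ and reveal everything, because $y_0=0$ forces $e_0\ge0$. This settles $d=0$ with $C=4$.

For $d\ge1$, let $C'=C(d-1,\gamma/4)$ and define

$$D=\frac9\gamma,\quad \sigma=\frac{6400}\gamma,\quad \Lambda=4\sigma C',\quad \alpha=\frac\sigma\Lambda=\frac1{4C'},\quad C=\max\{(400D)^d,\,2\Lambda C'\}.$$

Primes will mark the quantities of a smaller game with parameters $\gamma/4$, $C'$, $m$ and $q'$. The constants satisfy

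$$2\Lambda\rho\le\rho',\qquad(1+\Lambda)\rho\le1,\qquad\frac{2}{\alpha C}\le\frac1{C'},\qquad\frac{2/C+\rho}{\alpha}\le\frac2{C'}.\tag{4}$$

If $m<400D$, then $q\le C$. We may therefore assume $m\ge400D$, so that $Dq\le n/400$.

### A.2 The strategy

Call the first $n$ coordinates the *floor*. Divide the next $n$ into $m$ *gates* of $q$ coordinates each, with averages $u_1,\dots,u_m$. The last $n$ coordinates are the *walls* $w_1,\dots,w_n$. Define

$$W(y)=\Big(\sum_{j=1}^n(h-j-\Lambda w_j)_+^2\Big)^{1/2},\qquad \Gamma_r(y)=-\sqrt n\,(rq+\Lambda u_r),$$

$$G_0=\max\{B+W,\Gamma_1,\dots,\Gamma_m\}.$$

Further pieces, called *children*, will be added to this maximum. At most one child is *live* at any time. A *retired* child stays in the maximum, but its function is frozen and all its coordinates are revealed.

The adversary keeps an integer $R$, initially $0$. Walls with index above $R$ are always hidden. Write $h_t=h(y_t)$. As long as $h_t\le n/8$, round $t$ consists of four operations.

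1. Reveal the floor if $e_t\le1$. Reveal gate $r$ if $e_t\le1-\sqrt n\,rq$.

2. Retire the live child if it has played all $\lceil q'/C'\rceil$ of its rounds, or if $h_t$ lies outside its window, defined below.

3. If $h_t>R$, start an *episode* of size $\lambda=\lceil h_t\rceil-R$. Put $q'=\lfloor\lambda/(Dm)\rfloor$ and $n'=mq'\le\lambda/9$. Choose a set $J$ of $3n'$ walls with indices in $(R+2\lambda,R+3\lambda]$. If $q'\ge1$, start a smaller game with function $G'$ and add the live child

   $$P(y)=Q(y)+\alpha G'(2\Lambda y_J),\qquad Q(y)=B(y)+\alpha\sqrt{n'}\,(h(y)-a),$$

   where $a=R+\lambda/2$. Its *window* is $[R+3\lambda/4,\,R+5\lambda/4]$, which contains $h_t$ because $\lambda\ge18$. Whether or not $q'\ge1$, reveal the walls in $(R,R+6\lambda]\setminus J$ and increase $R$ by $6\lambda$.

4. If there is a live child, pass it the move

   $$y'=2\Lambda(y_t)_J,\qquad e'=\frac{e_t-Q(y_t)}\alpha,\qquad k'=\frac{k_t}\sigma.\tag{5}$$

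   Update $G'$ and reveal coordinates of $J$ according to its strategy.

When an episode starts, $h_t$ is outside the previous window, so the previous child has already been retired. There are enough walls, since $R+6\lambda\le6\lceil h_t\rceil\le n$. After each round, $h_t\le R$.

We verify the strategy by induction on the round, assuming that all earlier rounds had $h_s\le n/8$. In those rounds $e_s\ge B(y_s)\ge-H/8$, so $k_s\ge1/4$ and gate $m$ is still hidden.

### A.3 The gates limit each step

If the floor is not in $K_t$, nothing has been revealed and the player is still at $0$. Otherwise, let $r$ be the first gate not in $K_t$. The levels are nonincreasing, so operation 1 gives $e_{t-1}\le1-\sqrt n(r-1)q$. Also $e_t\ge\Gamma_r(y_t)=-\sqrt n\,rq$. Hence $e_{t-1}-e_t\le2\sqrt n\,q$, and (P3) yields

$$|h_t-h_{t-1}|\le\frac{\|y_t-y_{t-1}\|}{\sqrt n}\le\frac{8q}\gamma.\tag{6}$$

Every episode therefore has $\lambda\le Dq$ and $q'\le q/m\le m^{d-1}$. The induction hypothesis applies to its child.

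### A.4 The replies are legal

Here we assume that the moves (5) are legal. Section A.5 proves this, using only (7) from the present subsection.

**Admissibility.** All pieces are convex and nonincreasing in the gates and walls. They are nonincreasing in $h$ because $W$ is $\sqrt n$-Lipschitz in $h$ and $\alpha\sqrt{n'}\le\sqrt n$. The latter inequality also makes $Q$ $1$-Lipschitz.

Each piece satisfies (2), since $\Lambda\ge1$ and $G'$ satisfies its own version of (2). The three kinds of pieces have Lipschitz constants at most $2+\Lambda$, $\Lambda\sqrt m$ and $1+\Lambda\sqrt m/2$. Finally, $G_0(0)=0$, and (A1) preserves this value.

**Condition (A1).** Suppose a child is created in round $t$, and let $R$ denote the value before its increase. Let $z$ be within $\rho$ of $\mathbb R^{K_t}$. Then $\|2\Lambda z_J\|\le\rho'$, so $G'(2\Lambda z_J)\le1$. The hidden walls $j=R+1,\dots,R+n'$ satisfy

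$$j+\Lambda w_j\le R+n'+1\le a-1$$

at $z$. It follows that

$$W(z)\ge\sqrt{n'}\,(h(z)-a+1)_+\ge P(z)-B(z).\tag{7}$$

Adding $P$ thus changes nothing at $z$. Updates of a live child change nothing at $z$ either, by its own (A1) and $2\Lambda\rho\le\rho'$.

**Condition (A2).** If the floor stays hidden, then $y_t=0$ and $e_t>1$. On the ball we have $G_{t+1}\le1/C\le e_t-2/C$, as required.

Now suppose the floor is revealed. A hidden gate satisfies $\Gamma_r\le1/C-\sqrt n\,rq\le e_t-2/C$ on the ball. A hidden wall has $w_j=0$ at $y_t$ and index $j\ge h_t+1$, whether it lies above $R$ or in the live child. By (4), its term in $W$ vanishes on the ball. Retired children involve only revealed coordinates.

For the live child and $z$ in the ball,

$$\max\{P(z),\,e_t-2/C\}=Q(z)+\alpha\max\Big\{G'(2\Lambda z_J),\ \frac{e_t-2/C-Q(z)}\alpha\Big\}.$$

The last entry depends only on the floor, and it is at least $e'-2/C'$ by (4). The child's (A2) finishes the check.

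### A.5 The moves passed to a child are legal

The point $y'$ has the correct support by construction. The child's (P1) is the inequality $e_t\ge P(y_t)$. In the round of its creation, this follows from (7).

**Condition (P2).** Let $\bar G$ be the maximum of all pieces except the live child, and put $X=e_t-B(y_t)$. Define $v\ge0$ by raising wall $j$ by $(h_t-j-\Lambda w_j)_+/\Lambda$ and each coordinate of gate $r$ by $(h_t-rq-\Lambda u_r)_+/\Lambda$. The floor is not changed. By (P1), both $W(y_t)$ and $\Gamma_r(y_t)-B(y_t)$ are at most $X$. Therefore $\|v\|\le2X/\Lambda$.

At $y_t+v$ we have $W=0$ and $\Gamma_r\le B$. Consider a retired child of size $n_c$, created when $R=R_c$ in an episode of size $\lambda_c$. Since $h_t$ lies in a later window, $h_t\ge R_c+6\lambda_c$. At $y_t+v$, every coordinate of this child's argument is at least $2(h_t-R_c-3\lambda_c)$. Monotonicity and (2) show that its piece exceeds $B$ by at most

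$$\alpha\sqrt{n_c}\,\big[(h_t-R_c-\lambda_c/2)-2(h_t-R_c-3\lambda_c)\big]\le0.$$

Thus $\bar G(y_t+v)=B(y_t)$, and convexity gives

$$\bar G(y_t+sv)\le e_t-sX\qquad(0\le s\le1).\tag{8}$$

Now suppose $k'\le C'$, so that $k_t\le\Lambda/4\le C$. Given $z'\ge y'$, put

$$\nu=\max\{G'(z'),-H'\},\qquad\Delta=\alpha(e'-\nu).$$

There is nothing to prove unless $\Delta>0$. In the window, $h_t-a\ge\lambda/4\ge n'$. Hence

$$e_t-\Delta=Q(y_t)+\alpha\nu\ge B(y_t)\ge-H,$$

and in particular $\Delta\le X$. Take

$$z=y_t+\frac\Delta X\,v+\frac{z'-y'}{2\Lambda},$$

with the last vector placed on $J$. By (8) and monotonicity, both $\bar G(z)$ and $P(z)$ are at most $e_t-\Delta$. The parent's (P2) gives

$$\Delta\le\frac1C+k_t\Big(\frac{2\Delta}\Lambda+\frac{\|z'-y'\|}{2\Lambda}\Big).$$

Since $k_t\le\Lambda/4$, we obtain $\Delta\le2/C+k_t\|z'-y'\|/\Lambda$. Dividing by $\alpha$ and using (4) gives $e'-\nu\le1/C'+k'\|z'-y'\|$. This is the child's (P2).

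**Condition (P3).** After each legal move of the child, the induction hypothesis and (3) give $k'\ge1/4$. Thus

$$k_t\ge\sigma/4\qquad\text{in every round played by a child.}\tag{9}$$

In particular $\gamma k_t\ge2$. Since $Q$ is $1$-Lipschitz, two consecutive moves of the child satisfy

$$e'_t-e'_{t+1}\ge\frac{\gamma k_t-1}\alpha\|y_{t+1}-y_t\|\ge\frac{\gamma k_t}{4\alpha\Lambda}\|y'_{t+1}-y'_t\|=\frac\gamma4\,k'_t\|y'_{t+1}-y'_t\|.$$

### A.6 Counting rounds

Suppose $t^*$ is the first round with $h_{t^*}>n/8$. By (6), the episodes started before $t^*$ have total size

$$\sum\lambda=\frac R6\ge\frac{n/8-Dq}6.$$

Discard the last episode, whose size is at most $Dq\le n/400$.

Among the others, say that an episode *escapes* if its child is retired before playing all its rounds. During such an episode, $h$ moves by at least $\lambda/4-1\ge\lambda/8$. Every step of this movement starts in a round covered by (9). By (P3), the level falls by at least $\gamma\sigma\sqrt n\,\lambda/32=200\sqrt n\,\lambda$.

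Different episodes use different steps. From the first episode to round $t^*-1$, the level falls by at most $1+H/8\le H$. The escaping episodes therefore have total size at most $n/200$.

The remaining episodes have total size at least

$$\frac n{48}-\frac n{2400}-\frac n{400}-\frac n{200}\ge\frac n{100}.$$

Each occupies at least $\lambda/(2DC'm)$ rounds. If $q'=0$, its starting round suffices. Otherwise its child plays $\lceil q'/C'\rceil$ rounds. These rounds are disjoint, so

$$t^*\ge\frac{q}{200DC'}\ge\frac qC.$$

All rounds $t<q/C$ thus have $h_t\le n/8$ and $e_t\ge-H/8$. This proves Proposition 4. ∎

## Appendix B: From the game to a smooth loss

Here we prove Theorem 1. Choose $d$ with $10/(9d+15)\le\zeta$. Use the game with constant $\gamma/2$, with $C=C(d,\gamma/2)$ and $q=m^d$.

**Smoothing.** For an admissible $G$, define the Moreau envelope

$$f(y)=\min_z\Big\{G(z)+\frac{C^3m}2\|z-y\|^2\Big\}.$$

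It is convex, $C^3m$-smooth and $C\sqrt m$-Lipschitz. The minimizer $z$ lies within $\rho$ of $y$, and $\nabla f(y)=C^3m(y-z)$. Hence $G-1/C\le f\le G$, and the value and gradient at $y$ depend only on $G$ within distance $\rho$ of $y$. The envelope inherits (2), so $\|\nabla f\|\ge1/\sqrt3$ everywhere.

The hard loss is

$$F(\theta)=f(U^\top\theta)+\frac\mu2\|\theta\|^2,\qquad\mu=\frac{\gamma^2}{32H},$$

where $U$ has $3n$ orthonormal columns. Its condition number is at most

$$\kappa_m=1+32C^3\gamma^{-2}m^{(3d+5)/2}.$$

Take the largest $m$ with $\kappa_m\le\kappa$. Multiplying $F$ by a constant gives any prescribed $\mu$ and preserves (1).

**The oracle.** We choose a column of $U$ when its coordinate is revealed. It is taken orthogonal to the earlier columns, to all iterates so far, and to all lines queried so far. This needs at most $3n+(2M+1)n\le p$ dimensions. Hidden coordinates are then zero at every query.

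Let $f_t$ be the envelope of $G_t$. At the iterate $\theta_t$, we play

$$y_t=U^\top\theta_t,\qquad e_t=f_t(y_t)+1/C,\qquad k_t=\|\nabla f_t(y_t)\|.$$

Condition (P1) holds because $f_t\ge G_t-1/C$. Condition (P2) holds because $G_t\ge f_t$ and $f_t$ is convex. We check (P3) below.

On the ball about $y_t$, we have $G_t\ge e_t-2/C$. By (A1) and (A2), $G_t$ depends there only on $K_{t+1}$. Thus $\nabla f_t(y_t)$ is supported on $K_{t+1}$, and the chosen columns determine $g_t$. The subsequent line queries are answered with $f_{t+1}$. By (A1), no later reply changes any of these answers.

**Condition (P3).** We prove by induction that

$$e_t-e_{t+1}\ge\tfrac\gamma2\,k_t\|d_t\|.\tag{10}$$

Proposition 4, applied to the rounds so far, gives $e_0-e_t\le H$. The earlier cases of (10), with $k_s\ge1/2$, then give $\|\theta_t\|\le4H/\gamma$. Hence $\mu\|\theta_t\|\le\gamma/8\le\gamma k_t/4$.

Complete $U$ orthogonally to all queries, including $\theta_{t+1}$. Together with $f_{t+1}$, this defines a loss in the class that agrees with all answers so far. The step therefore satisfies (1) for this loss. By convexity of the quadratic term,

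$$e_t-e_{t+1}\ge\big(\gamma\|g_t\|-\mu\|\theta_t\|\big)\|d_t\|\ge\big(\gamma k_t-2\mu\|\theta_t\|\big)\|d_t\|.$$

This proves (10), which implies (P3).

**The lower bound.** Fix the loss after the last round. For $t<q/C$ we have $F(0)-F(\theta_t)\le e_0-e_t\le H$. On the other hand, (2) gives

$$F\big(sU\mathbf 1/\sqrt{3n}\big)\le F(0)-\frac s{\sqrt3}+\frac{\mu s^2}2\qquad(s\ge0).$$

Thus $E_0\ge1/(6\mu)\ge5H$, and $E_t\ge\frac45E_0$. The number of rounds is at least

$$\frac{m^d}C\ge c\,\kappa^{2d/(3d+5)}\ge c\,\kappa^{2/3-\zeta}.$$

**Gradient descent on the same loss.** With step sizes $2/(\mu(t+2))$, the vector $\mu\theta_{t+1}$ is a convex combination of $\mu\theta_t$ and $-U\nabla f(U^\top\theta_t)$. Hence $\|g_t\|\le2C\sqrt m$. As in Lacoste-Julien et al. (2012), strong convexity gives

$$E_t\le\frac{4C^2m}{\mu(t+2)}+\frac{\mu t}4\|\theta_t-\theta_*\|^2-\frac{\mu(t+2)}4\|\theta_{t+1}-\theta_*\|^2.$$

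Multiplying by $t+1$ and summing yields

$$\min_{t<T}E_t\le\frac{8C^2m}{\mu T}\le\frac{48C^2m}TE_0.$$

Since $m\le\kappa^{2/(3d+5)}\le\kappa^\zeta$, the second claim follows after decreasing $c$. ∎

## Appendix C: Proofs of the training guarantees

### C.1 The momentum rule passes the tests

Put $r_t=g_t-w_t$ and $s_t=g_{t+1}-w_t$, and let $\tau_t=v_t/(8V^2)\le1/8$. Then

$$d_t=b(r_t+v_tw_t),\qquad r_{t+1}=(1-\tau_t)s_t.$$

A gradient step decreases the loss by at least $(1-\delta/2)b\|g_t\|^2$. This proves (1) in case 1.

If $t$ is not misaligned, the same bound gives $\varphi(1)\ge(1-\delta/2)(1-\delta)^2\ge1-3\delta$. By continuity, case 3 is well defined. In cases 2 and 3,

$$\|g_t\|\|d_t\|\le(1+\delta)^2bv_t\|w_t\|^2.$$

Since $\gamma(1+\delta)^2\le1-4\delta\le\varphi(v_t)$, inequality (1) holds in these cases too.

**Case 2 contracts the loss.** The decrease is at least $bV\|g_t\|^2/4$, and $\|g_t\|^2\ge2\mu E_t$. Therefore

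$$E_{t+1}\le\Big(1-\frac{\delta}{2\kappa^{2/3}}\Big)E_t.\tag{11}$$

**Case 3 is followed by a misaligned index.** Convexity gives $g_{t+1}^\top d_t\le(1-3\delta)bv_t\|w_t\|^2$, while $w_t^\top d_t\ge(1-\delta)bv_t\|w_t\|^2$. Subtracting gives

$$\|s_t\|\ge\frac{2\delta}{1+\delta}\|w_t\|\ge\frac74\,\delta\|w_t\|.$$

Hence $\delta\|w_{t+1}\|\le(\frac47+\frac\delta8)\|s_t\|<\frac78\|s_t\|\le\|r_{t+1}\|$.

### C.2 Counting misaligned steps

Let $F^*$ be the convex conjugate of $F$, and define

$$\mathcal D(\theta,w)=F(\theta)+F^*(w)-w^\top\theta\ge0,\qquad\mathcal D_t=\mathcal D(\theta_t,w_t),$$

$$\Psi_t=\mathcal D_t-\frac b2\|r_t\|^2+4bV^2\|w_t\|^2.$$

The function $\mathcal D(\cdot,w_t)$ is nonnegative, convex and $L$-smooth. Its gradient is $r_t$ at $\theta_t$ and $s_t$ at $\theta_{t+1}$. In particular, $\mathcal D_t\ge\|r_t\|^2/(2L)\ge b\|r_t\|^2$, so

$$\Psi_t\ge\tfrac12\mathcal D_t+4bV^2\|w_t\|^2.\tag{12}$$

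Apply smoothness from $\theta_t$ to $\theta_t-br_t$, and then convexity at $\theta_{t+1}$. This gives

$$\mathcal D(\theta_{t+1},w_t)\le\mathcal D_t-\frac b2\|r_t\|^2-bv_t\,w_t^\top s_t.$$

Since $\mathcal D(\theta_{t+1},\cdot)$ is convex and vanishes at $g_{t+1}$, the left side is at least $\mathcal D_{t+1}/(1-\tau_t)\ge(1+\tau_t)\mathcal D_{t+1}$. The update of $w$ gives

$$4bV^2\big(\|w_{t+1}\|^2-\|w_t\|^2\big)\le bv_t\,w_t^\top s_t+\frac b{16}\|s_t\|^2.$$

The inner products cancel when we add these inequalities. Using $\|s_t\|\le\frac87\|r_{t+1}\|$, we obtain

$$\Psi_{t+1}\le\Psi_t-\frac{\mathcal D_{t+1}}{8V^2}-\frac b4\|r_{t+1}\|^2.$$

Thus $\Psi$ never increases. If $t+1$ is misaligned, then

$$\Big(1+\frac{\delta^2}{16\kappa^{2/3}}\Big)\Psi_{t+1}\le\Psi_t.\tag{13}$$

The potential also controls the loss. By the definition of $F^*$ and strong convexity,

$$E_t\le\mathcal D_t+w_t^\top(\theta_t-\theta_*)\le\mathcal D_t+\frac{\|w_t\|^2}\mu+\frac{E_t}2.$$

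Together with (12), this gives $E_t\le\kappa\Psi_t/(\delta V^2)$. Initially $\Psi_0=4bV^2\|g_0\|^2\le8\delta V^2E_0$.

Among the first $T$ updates, let $N_1$ use case 2. Let $N_2$ be the number of misaligned indices in $\{1,\dots,T\}$. Index $0$ is not misaligned, so Section C.1 gives $T\le N_1+2N_2$.

If $N_1\ge T/3$, then (11) gives $E_T\le E_0\exp(-\delta T/(6\kappa^{2/3}))$. Otherwise $N_2\ge T/3$, and (13) gives $E_T\le8\kappa E_0\exp(-\delta^2T/(96\kappa^{2/3}))$. Both bounds imply Theorem 2. ∎

### C.3 A single test

We now prove Proposition 3. After enlarging $L$ by a constant factor, a gradient step of size $1/L$ passes either test. Put

$$a_k=\frac{k+1}{4L},\qquad A_k=\frac{k(k+1)}{8L},\qquad y_0=z_0=\theta_0.$$

Stage $k$ moves from $y_k$ to a point $x$ whose gradient $g$ satisfies

$$A_k\big(F(x)-F(y_k)\big)+a_k\,g^\top(x-z_k)\le\frac{A_{k+1}}{4L}\|g\|^2.\tag{14}$$

It then steps to $y_{k+1}=x-g/L$ and stores $z_{k+1}=z_k-a_kg$. Convexity, smoothness and $2La_k^2\le A_{k+1}$ show that

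$$A_k\big(F(y_k)-F(\theta_*)\big)+\tfrac12\|z_k-\theta_*\|^2$$

is nonincreasing. Hence $\lceil4\sqrt\kappa\rceil$ stages halve the excess loss.

The same quantity bounds $\|y_k-z_k\|$ by $O(\sqrt{\kappa E_0/\mu})$ and $\|\nabla F(y_k)\|$ by $O(\kappa\sqrt{\mu E_0})$. Until the excess loss is halved, every iterate has $\|g\|^2\ge\mu E_0$. It remains to reach (14) in $O(\log\kappa)$ steps.

**Angle test only.** Let $\bar y=(A_ky_k+a_kz_k)/A_{k+1}$. By convexity, (14) holds once $g^\top(x-\bar y)\le\|g\|^2/(4L)$. Until then, move to the point closest to $\bar y$ that the test allows. The angle between $\bar y-x$ and $-g$ is acute, so $\|x-\bar y\|$ is multiplied by at most $c_1$. The loop stops by the time $\|x-\bar y\|\le\sqrt{\mu E_0}/(4L)$.

**Armijo test only.** The loss never increases, so (14) holds once $g^\top(x-z_k)\le\|g\|^2/(4L)$. Until then, move to the farthest point of the segment $[x,z_k]$ that passes the test. Either this point is $z_k$, or the test holds with equality. In the second case, convexity shows that the new value of $g^\top(x-z_k)$ is at most $c_2$ times the old one. The loop stops by the time this quantity is at most $E_0/(4\kappa)$.

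Both loops take $O(\log\kappa)$ steps. ∎
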